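# Discovering Almost Unanimous Subelections: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden identity in an ordinal election is a group of voters who rank some set of candidates in the same way. Deciding whether one of a given size exists is NP-complete. We determine how much can be recovered when almost all voters belong to such a group. Suppose that all but $n^\alpha$ of the $n$ voters agree on some $m'$ candidates, and that we only ask for $n^\beta$ voters who agree on $m'$ candidates. For fixed rational $\alpha,\beta\in(0,1)$, this takes polynomial time if $\alpha+\beta\le1$ and is NP-hard otherwise. The same threshold holds for hidden antagonisms. We then classify both exact problems on single-crossing, single-peaked, and group-separable elections. On the last two domains, finding an identity with $n^\beta$ voters stays NP-hard when one with $(1-\delta)n$ voters exists, for every fixed $\delta>0$. On group-separable elections, this holds even if we may lose a polynomial factor in the number of candidates.

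## 1 Introduction

A preference profile can reveal that a part of the population shares an opinion about some of the alternatives. Janeczko, Lang, Lisowski, and Szufa [20] formalized this through *hidden identities*, where the selected voters order the selected candidates identically, and *hidden antagonisms*, where they form two equal camps with opposite orders. They proved that the corresponding decision problems, Hidden-ID and Hidden-AN, are NP-complete.

This result concerns subelections of exactly the best size, and an analyst may need much less. Think of a survey in which all respondents, apart from a few careless ones, order many products in the same way. We do not know which products these are, nor who was careless. One might expect so strong a consensus to be easy to detect, especially if we are content with a small part of the agreeing group. There is indeed a simple way to get something.

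**Example 1.** Consider the following votes.

$$
\begin{aligned}
v_1&: a\succ b\succ d\succ c\succ e, &\qquad v_4&: c\succ b\succ a\succ e\succ d,\\
v_2&: d\succ a\succ e\succ b\succ c, & v_5&: e\succ a\succ d\succ b\succ c,\\
v_3&: a\succ e\succ b\succ c\succ d, & v_6&: a\succ d\succ b\succ e\succ c.
\end{aligned}
$$

Suppose we are told that all voters but one agree on three candidates. Then one of the two columns contains no dissenter. Testing a *given* group is easy, and the left column yields $a\succ b\succ c$.

With $d$ dissenters, this pigeonhole argument finds about $n/d$ agreeing voters. We show that, unless P = NP, no efficient algorithm guarantees a polynomial factor more.

**Our Contribution.** Our main result is a dichotomy for unrestricted elections, with the required number of candidates given in the input. Distinguishing an identity with $n-n^\alpha$ voters from the absence of one with $n^\beta$ voters is in P if $\alpha+\beta\le1$, and NP-hard if $\alpha+\beta>1$ (Theorem 1). The same holds for antagonisms (Theorem 3). Hence both the largest number of voters we can keep and the smallest number we must delete are NP-hard to approximate within $n^{1-\varepsilon}$. The reduction is deterministic and does not use the PCP theorem.

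We also answer the question of [20] about structured domains:

| Domain | Hidden-ID | Hidden-AN |
|---|---|---|
| Single-crossing | P | P |
| Single-peaked | NP-complete | P |
| Group-separable | NP-complete | NP-complete |

Each hardness result in the table holds with a gap of $(1-\delta)n$ versus $n^\beta$ voters, for all fixed $\delta,\beta\in(0,1)$. For group-separable elections with $m$ candidates, there is simultaneously a gap of $m^c$ in the number of candidates, for an absolute constant $c>0$. These results do use a PCP.

**Related Literature.** Besides NP-completeness, Janeczko et al. [20] give FPT and XP algorithms and integer programs. Hidden-ID is also known in bioinformatics as the order-preserving submatrix problem, shown NP-complete by Ben-Dor et al. [3]. Hochbaum and Levin [18] approximate within a factor of 3 the number of matrix entries to delete, when both rows and columns may be removed. Our bounds show that the picture changes completely once the number of candidates is prescribed.

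Other related questions include subelection isomorphism [13], imperfect clones [12], and distance to a structured domain under deletions [4] or swaps [11]. We refer to [10] for a survey of such domains.

Our reductions pass through versions of the minimum label path problem [17] and the maximum intersection problem [6]. Creating gaps by hashing small solutions is an idea used by Marx [21] and by Guruswami and Ren [14]. Hajiaghayi and Yun [16] express consistency of clause assignments as a zero sum in characteristic two, and store short encodings along paths, to prove hardness of Directed Steiner Tree. Our hash functions are the expanders of Guruswami, Umans, and Vadhan [15], whose additivity was noted by Cheraghchi [5]. Amplification by dispersers and by expander walks follows Zuckerman [24] and Alon et al. [1].

## 2 Subelections and Their Sizes

We write $[t]=\{1,\dots,t\}$. In reductions from 3-SAT we assume that the formula is sufficiently large, which can be ensured by repeating clauses.

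**Elections.** An election $E=(C,V)$ has $m$ candidates and $n$ voters, each with a strict ranking of $C$. A set $S\subseteq V$ *agrees* on $C'\subseteq C$ if all its members order $C'$ identically.

**Identity and Antagonism.** A pair $(C',S)$ is an *identity* if $S$ agrees on $C'$. It is an *antagonism* if $S$ splits into two equal halves, one ranking $C'$ in some order and the other in its reverse. Let $\mathrm{MaxID}(E,m')$ and $\mathrm{MaxAN}(E,m')$ be the largest $|S|$ in such a pair with $|C'|=m'$. Hidden-ID and Hidden-AN ask whether these values reach a given $n'$.

Whether a given set of voters agrees on some $m'$ candidates can be tested in polynomial time, by finding a longest path in the acyclic graph of its unanimous comparisons [20, Proposition 4].

**Observation 1.** *Let $\bar E$ arise from $E$ by adding a reversed copy of every vote. Then*
$$2\,\mathrm{MaxID}(E,m')\le \mathrm{MaxAN}(\bar E,m')\le 4\,\mathrm{MaxID}(E,m').$$

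Indeed, an identity and its reversed copy form an antagonism. Conversely, in one camp of an antagonism, at least half of the votes are originals or at least half are copies. Either case gives an identity in $E$.

**Structured Domains.** An election is *single-peaked* if the candidates can be placed on an axis so that every top segment of every vote is an interval. It is *single-crossing* if the voters can be ordered so that, for all $a,b\in C$, those preferring $a$ to $b$ form a prefix or a suffix. Such an axis or order can be found in polynomial time [10]. An election is *group-separable* if every set of at least two candidates splits into two nonempty parts such that each voter ranks one part entirely above the other.

**Small-Bias Sets.** A multiset $W\subseteq\mathbb F_2^L$ has *bias* at most $\gamma$ if $|\mathbb E_{w\in W}(-1)^{\langle u,w\rangle}|\le\gamma$ for all $u\neq0$. For every $j\ge1$, Alon et al. [2] construct a multiset of size $4^j$ and bias at most $L/2^j$, in time polynomial in $L$ and $2^j$. So size $(2L/\gamma)^2$ suffices for bias $\gamma\le1$.

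Our reductions cannot rely on special voters, because a small solution could omit them. Instead, we repeat each gadget many times and redistribute the voters' roles. A *type* is a pair $(p,o)\in\{0,1\}^2$.

**Lemma 1.** *Let $0<\eta<1$ and $\tau(\eta)=\lceil\log_{4/3}(8/\eta)\rceil$. In time polynomial in $n/\eta$, we can construct $J=O(n^2\eta^{-10})$ maps $\theta_1,\dots,\theta_J\colon V\to\{0,1\}^2$ such that every set of at least $\tau(\eta)$ voters receives all four types under all but at most $\eta J$ of the maps.*

*Proof.* Write $\tau=\tau(\eta)$. Take a multiset in $\mathbb F_2^{2n}$ of bias at most $4^{-\tau}$ and read its elements as maps. Its size is $O(n^2 16^\tau)=O(n^2\eta^{-10})$. Fix $\tau$ voters. By Fourier inversion, each assignment of types to them has probability at most $2\cdot4^{-\tau}$. At most $4\cdot3^\tau$ assignments miss a type, and $8(3/4)^\tau\le\eta$. ∎

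## 3 Computing Almost Unanimous Subelections

Throughout this section, $\alpha,\beta\in(0,1)$ are fixed rationals.

### 3.1 Hidden Identity

We study the following promise problem.

> **Gap-ID$(\alpha,\beta)$:**
> *Input:* An election $E$ with $n$ voters, where $n-n^\alpha\ge n^\beta$, and $m'\in\mathbb N$.
> *Question:* Is $\mathrm{MaxID}(E,m')\ge n-n^\alpha$, or is $\mathrm{MaxID}(E,m')<n^\beta$?

**Theorem 1.** *Gap-ID$(\alpha,\beta)$ is solvable in polynomial time if $\alpha+\beta\le1$, and is NP-hard if $\alpha+\beta>1$.*

The algorithm is that of Example 1, with an extra factor of two to cover the boundary case.

**Proposition 2.** *Given $E$, $m'$, and $d$ with $\mathrm{MaxID}(E,m')\ge n-d$, we can find in polynomial time $2\lfloor n/(d+2)\rfloor$ voters who agree on $m'$ candidates.*

*Proof.* Form $d+2$ disjoint groups of $\lfloor n/(d+2)\rfloor$ voters. At least two groups lie entirely within an optimal solution, so it suffices to test the union of every two groups. ∎

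For hardness we use *layered graphs*. Their vertices are divided into levels $0,\dots,\ell$, with a single vertex on the first level and on the last. The arcs of *layer* $i$ lead from level $i-1$ to level $i$, and there are no other arcs. A *route* is a path from the first level to the last. The next lemma is proved in Appendix A.

**Lemma 2.** *Fix $\varepsilon>0$. Given a 3-CNF formula $\varphi$ with $N$ clauses, we can construct in polynomial time a power of two $n\ge N$, with $n=N^{O(1)}$, and a layered graph whose arcs carry sets of labels from a universe of size $n$, such that:*

1. *if $\varphi$ is satisfiable, some route carries at most $n^\varepsilon$ distinct labels;*
2. *otherwise, every route carries at least $n^{1-\varepsilon}$ distinct labels.*

Next, we turn graphs into elections. Suppose that every arc $e$ of a layered graph $G$ has a set $B(e)\subseteq V$ of *blockers*. A voter is *free* on a route if they block none of its arcs. Let $\mathrm{free}(G)$ be the largest number of voters free on a single route, or $0$ if there is no route.

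**Lemma 3.** *Given such a graph with $M\geq1$ arcs, we can construct in polynomial time an election $E$ with voter set $V$ and a number $m'$ such that*
$$\mathrm{free}(G)\le\mathrm{MaxID}(E,m')\le\max\{\mathrm{free}(G),\ \tau(1/(4M))\}.$$

*Proof.* We first define an order of the arcs for each type $(p,o)$. Go through the levels of parity $p$ in increasing order. For each vertex of such a level, list its entering arcs and then its leaving arcs. The vertices of a level, the entering arcs of a vertex, and its leaving arcs are each taken in a fixed order if $o=0$, and in the reverse order if $o=1$. Every arc is listed once, because exactly one of its ends lies on a level of parity $p$. These orders have three properties.

(a) If $e$ ends where $e'$ starts, then $e$ precedes $e'$ in all four orders. Either both are listed at their common vertex, or $e$ is listed at an earlier level.

(b) Two arcs of the same layer change their relative order when $o$ changes.

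(c) Suppose that $e$ is in layer $i$, $e'$ is in layer $i+1$, and $e$ does not end where $e'$ starts. For $p\equiv i \pmod 2$, they are listed at different vertices of level $i$, so their relative order changes with $o$.

*The election.* Apply Lemma 1 with $\eta=1/(4M)$. The candidates form $J$ *copies*, and all voters rank copy 1 first, copy 2 next, and so on. Each copy has three candidates $a_e,b_e,c_e$ for every arc $e$. In copy $j$, voter $v$ ranks these triples according to the arc order of type $(p,o)=\theta_j(v)$. Within the triple of $e$, the ranking is

$$
\begin{cases}
a_e\succ b_e\succ c_e & \text{if } v\notin B(e),\\
b_e\succ a_e\succ c_e & \text{if } v\in B(e)\text{ and }p=0,\\
c_e\succ a_e\succ b_e & \text{if } v\in B(e)\text{ and }p=1.
\end{cases}
$$

We set $m'=3\ell J$.

*Lower bound.* Fix a route and select its triples in every copy. By (a), all voters free on the route agree on these $m'$ candidates.

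*Upper bound.* Let $S$ agree on $C'$, where $|S|>\mathrm{free}(G)$ and $|S|\ge\tau(\eta)$. Call a copy *good* if $S$ receives all four types in it. We claim that $C'$ has at most $3\ell-1$ candidates in a good copy.

Suppose not. By (b), $C'$ meets at most one triple per layer in this copy, so it contains one whole triple from each layer. By (c), the corresponding arcs form a route. Since $|S|>\mathrm{free}(G)$, some $v\in S$ blocks an arc $e$ of this route. Take $w\in S$ whose bit $p$ differs from that of $v$. Whether or not $w$ blocks $e$, the two voters rank its triple differently, a contradiction.

The remaining copies contain at most $3M\eta J<J$ candidates in total. Hence $|C'|<(3\ell-1)J+J=m'$. ∎

*Proof of Theorem 1.* Let $\alpha+\beta\le1$. On a yes-instance, Proposition 2 with $d=\lfloor n^\alpha\rfloor$ finds $(2-o(1))n^{1-\alpha}\ge n^\beta$ agreeing voters. On a no-instance, there is no such group. Bounded values of $n$ are handled by testing all sets of voters.

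Now let $\alpha+\beta>1$. Choose a rational $\varepsilon\in(0,\alpha)$ with $1-\alpha+2\varepsilon<\beta$, and apply Lemma 2. Write $n=2^L$ and identify both the labels and the voters with $\mathbb F_2^L$. Let $j$ be the largest integer with $4^j\le n^{\alpha-\varepsilon}$. Take $W\subseteq\mathbb F_2^L$ of size $4^j$ and bias at most $\gamma=L/2^j$, so that $\gamma^2\le4L^2n^{\varepsilon-\alpha}$. The blockers of an arc are all voters $\lambda+w$, where $\lambda$ is a label of the arc and $w\in W$.

If $\varphi$ is satisfiable, some route has at most $n^\varepsilon|W|\le n^\alpha$ blockers. Thus $\mathrm{free}(G)\ge n-n^\alpha$.

If $\varphi$ is unsatisfiable, consider any route. Its label set $T$ has density $\mu=|T|/n\ge n^{-\varepsilon}$. The function
$$\psi(v)=\Pr_{w\in W}[v+w\in T]$$
has mean $\mu$. Each of its nontrivial Fourier coefficients is, in absolute value, at most $\gamma$ times the corresponding coefficient of the indicator of $T$. By Parseval's identity, its variance is at most $\gamma^2\mu$. The free voters are exactly the zeros of $\psi$. By Chebyshev's inequality, their number is at most
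$$n\gamma^2/\mu\le4L^2n^{1-\alpha+2\varepsilon}<n^\beta.$$

Finally, apply Lemma 3. The graph has $M=n^{O(1)}$ arcs, so $\tau(1/(4M))=O(\log n)<n^\beta$, and both bounds carry over to $\mathrm{MaxID}(E,m')$. ∎

### 3.2 Hidden Antagonism

Define Gap-AN$(\alpha,\beta)$ by replacing $\mathrm{MaxID}$ with $\mathrm{MaxAN}$.

**Theorem 3.** *Gap-AN$(\alpha,\beta)$ is solvable in polynomial time if $\alpha+\beta\le1$, and is NP-hard if $\alpha+\beta>1$.*

*Proof.* For the algorithm, the case $m'=1$ is trivial, so let $m'\ge2$ and $d=\lfloor n^\alpha\rfloor$. Guess two candidates $a,b$ of an antagonism with at least $n-d$ voters. Divide all voters into two sides by their comparison of $a$ and $b$, and reverse the votes on one side. The antagonism becomes an identity, and each side has at least $(n-d)/2$ voters.

Form $d+2$ disjoint groups, each with $\lfloor(n-d)/(2d+4)\rfloor$ voters from each side, and test the union of every two groups for an identity. For the right guess, some test succeeds. Any successful test gives an antagonism in the original election with $(2-o(1))n^{1-\alpha}\ge n^\beta$ voters. Bounded $n$ is again handled exhaustively.

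For hardness, choose rationals $\alpha'<\alpha$ and $\beta'<\beta$ with $\alpha'+\beta'>1$, and apply Observation 1 to Gap-ID$(\alpha',\beta')$. For large $n$, we have $2n^{\alpha'}\le(2n)^\alpha$ and $4n^{\beta'}\le(2n)^\beta$. ∎

**Corollary 4.** *For every fixed $\varepsilon>0$, each of $\mathrm{MaxID}$, $\mathrm{MaxAN}$, $n-\mathrm{MaxID}$, and $n-\mathrm{MaxAN}$ is NP-hard to approximate within $n^{1-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon<1$ is rational. Take $(\alpha,\beta)=(1-\varepsilon/4,\varepsilon/2)$ for the first two quantities, and $(\varepsilon/2,1-\varepsilon/4)$ for the other two. In each case it is NP-hard to distinguish a value of at most $n^{\varepsilon/2}$ from a value of at least $n/2$. ∎

## 4 Structured Domains

For structured elections, we start from a simpler choice problem. A *menu* is a nonempty list of *options*, and each option $e$ has a set of blockers $B(e)\subseteq V$. The following lemma is proved in Appendix B.

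**Lemma 4.** *There is an absolute constant $c_0$ such that the following holds for all fixed $\delta,\beta\in(0,1)$. Given a 3-CNF formula $\varphi$, we can construct in polynomial time a set $V$ of $n\ge|\varphi|$ voters and $t\geq 1$ menus, with $M\le n^{c_0}$ options in total, such that:*

1. *If $\varphi$ is satisfiable, we can choose one option per menu so that at most $\delta n$ voters block a chosen option.*
2. *Otherwise, for every $S\subseteq V$ with $|S|\ge n^\beta$, all but at most $t/\sqrt n$ menus are* closed*, meaning that each of their options has at least $n^{\beta/2}$ blockers in $S$.*

Both reductions below use the same setup. Let $R=\lceil\sqrt n\rceil$, and apply Lemma 1 with $\eta=1/(M(M+1)R)$. The candidates form $J$ copies, each with one *block* per menu. All voters rank the blocks one after another, in the same order. In copy $j$, voter $v$ has type $(p,o)=\theta_j(v)$.

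Suppose that $\varphi$ is unsatisfiable and $|S|\ge n^\beta$. Call a copy *good* if all four types occur in $S$, and also in $S\cap B(e)$ for every option $e$ of a closed menu. These are at most $M+1$ sets, each of size at least $n^{\beta/2}\ge\tau(\eta)$. Hence

$$\text{at most } J/(MR) \text{ copies are not good.}\tag{1}$$

### 4.1 Group-Separable Elections

Here we obtain a gap in both dimensions at once.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all fixed $\delta,\beta\in(0,1)$, given a group-separable election $E$ and a number $m'$, it is NP-hard to distinguish*
$$\mathrm{MaxID}(E,m')\ge(1-\delta)n\qquad\text{from}\qquad\mathrm{MaxID}(E,\lceil m'/m^c\rceil)<n^\beta.$$
*The same holds for $\mathrm{MaxAN}$.*

*Proof.* In the block of a menu, each option is represented by a list of $R$ candidates, which every voter ranks consecutively. A voter ranks the options in menu order if $o=0$, and in reverse if $o=1$. Voter $v$ reverses the list of option $e$ exactly when $p=1$ and $v\in B(e)$. We set $m'=JtR$.

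To see that the election is group-separable, take a set of at least two candidates. If it meets several blocks, split off its part in the first of them. Otherwise, if it meets several options, split off its part in the first of those. Otherwise, split off its first candidate in the option's list.

If $\varphi$ is satisfiable, select the candidates of the chosen options in every copy. At least $(1-\delta)n$ voters block none of these options, and they agree on all $m'$ selected candidates.

Now let $\varphi$ be unsatisfiable, and let a set $S$ of at least $n^\beta$ voters agree on $C'$. In a good copy, both values of $o$ occur in $S$, so $C'$ meets at most one option per block. If the menu is closed, then some voter of $S$ reverses this option's list and another does not. Such a block contributes at most one candidate. Each copy has $MR$ candidates, so (1) gives
$$|C'|\le J\Bigl(t+\frac{tR}{\sqrt n}\Bigr)+J\le\frac{3m'}{\sqrt n}.$$
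By Lemmas 1 and 4, we have $m=JMR\le n^{c_1}$ for an absolute constant $c_1$. With $c=1/(3c_1)$, we get $m^c\le n^{1/3}<\sqrt n/3$, and so $|C'|<m'/m^c$.

For antagonisms, use $\beta/2$ in place of $\beta$ and apply Observation 1. Adding reversed votes preserves group-separability. ∎

### 4.2 Single-Peaked Elections

A single-peaked election always has an identity with at least half of the voters and half of the candidates. Indeed, at least half of the peaks lie weakly on one side of the middle of the axis, and these voters agree on the opposite side. So Theorem 5 cannot hold here. The gap in the number of voters nevertheless remains.

**Theorem 6.** *For all fixed $\delta,\beta\in(0,1)$, given a single-peaked election $E$ and a number $m'$, it is NP-hard to distinguish $\mathrm{MaxID}(E,m')\ge(1-\delta)n$ from $\mathrm{MaxID}(E,m')<n^\beta$.*

*Proof.* The block of a menu $e_1,\dots,e_w$ has candidates $u_1,\dots,u_{2w}$. Voter $v$ starts from $u_1\succ\dots\succ u_{2w}$ and proceeds according to their type:

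- type $(0,0)$ changes nothing;
- type $(0,1)$ swaps $u_{2i}$ with $u_{2i+1}$ for all $i<w$;
- types with $p=1$ swap $u_{2i-1}$ with $u_{2i}$ for all $i$ such that $v\in B(e_i)$.

We set $m'=J(M+t)$, which amounts to $w+1$ candidates from each block with $w$ options.

All voters rank the odd-indexed candidates of the whole election in the same order, and likewise the even-indexed ones. Form an axis by listing the former from worst to best, followed by the latter from best to worst. Every top segment of a vote is an interval of this axis, so the election is single-peaked.

Let $\varphi$ be satisfiable. In a block whose chosen option is $e_i$, select the $w+1$ candidates
$$u_1,u_3,\dots,u_{2i-1},\ u_{2i},u_{2i+2},\dots,u_{2w}.$$
The only consecutive indices here are $2i-1$ and $2i$. Hence all voters who block no chosen option agree on the selection.

Let $\varphi$ be unsatisfiable, and let a set $S$ of at least $n^\beta$ voters agree on $C'$. In a good copy, $S$ disagrees on every pair $\{u_{2i},u_{2i+1}\}$, so each block contributes at most $w+1$ candidates. At least one menu is closed. In its block, $S$ also disagrees on every pair $\{u_{2i-1},u_{2i}\}$, so this block contributes at most $w$. Each copy has $2M$ candidates, so (1) gives
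$$|C'|\le J(M+t-1)+2J/R<m'.\qquad∎$$

Antagonisms behave very differently on this domain.

**Proposition 7.** *Hidden-AN is solvable in polynomial time on single-peaked elections.*

*Proof.* For $m'\le3$, try all ordered sets of $m'$ candidates. So let $m'\ge4$.

A single-peaked vote restricted to $C'$ ranks last the leftmost or the rightmost member of $C'$. If its reverse is also single-peaked on the same axis, then it ranks first the other extreme member, and so it follows the axis. Thus the two camps of an antagonism rank $C'$ from left to right and from right to left.

Let $a,b$ be the first two members of $C'$ on the axis, and let $c,d$ be the last two. A voter ranks $C'$ from left to right exactly when $a\succ b$, and from right to left exactly when $d\succ c$. So we try all $a,b,c,d$, in axis order, with at least $m'-4$ candidates strictly between $b$ and $c$. We accept if each of the two comparisons is supported by at least $n'/2$ voters. ∎

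### 4.3 Single-Crossing Elections

**Proposition 8.** *Hidden-ID and Hidden-AN are solvable in polynomial time on single-crossing elections.*

*Proof.* Assume $m'\ge2$. The voters who rank $C'$ in a given order form an intersection of prefixes and suffixes, and hence an interval. For Hidden-ID, test every interval of $n'$ voters. For Hidden-AN, take every two disjoint intervals of $\lceil n'/2\rceil$ voters, reverse the votes in one of them, and test their union for an identity. ∎

## 5 Summary and Future Work

When $n^\alpha$ voters dissent from a hidden identity or antagonism, we can efficiently find one with $n^{1-\alpha}$ voters and the same number of candidates. This exponent is optimal unless P = NP. Single-crossingness makes both exact problems easy, single-peakedness makes only antagonism easy, and group-separability helps with neither.

We proved the sharp threshold for unrestricted elections, with no loss allowed in the number of candidates. Our reductions for structured domains use up to $\delta n$ dissenters rather than $n^\alpha$. It would be interesting to see whether the threshold survives a constant-factor loss in the number of candidates, and to find the best exponent $c$ in Theorem 5.

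## References

1. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity*, 1995.
2. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
3. A. Ben-Dor, B. Chor, R. Karp, Z. Yakhini. Discovering local structure in gene expression data: The order-preserving submatrix problem. *J. Computational Biology*, 2003.
4. R. Bredereck, J. Chen, G. Woeginger. Are there any nicely structured preference profiles nearby? *Mathematical Social Sciences*, 2016.
5. M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.
6. R. Clifford, A. Popa. Maximum subset intersection. *Information Processing Letters*, 2011.
7. I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 2011.
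8. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.
9. F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*, 2005.
10. E. Elkind, M. Lackner, D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.
11. P. Faliszewski, J. Jabrocki, S. Kaźmierowski, K. Pekárková, Š. Schierreich, I. Schlotter. Nearly group-separable elections. arXiv:2609.33535, 2026.
12. P. Faliszewski, Ł. Janeczko, G. Lisowski, K. Pekárková, I. Schlotter. Identifying imperfect clones in elections. arXiv:2509.11261, 2025.
13. P. Faliszewski, K. Sornat, S. Szufa. The complexity of subelection isomorphism problems. *AAAI*, 2022.
14. V. Guruswami, X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685, 2026.
15. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
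16. M. Hajiaghayi, C. Yun. Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610, 2026.
17. R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Combinatorial Optimization*, 2007.
18. D. Hochbaum, A. Levin. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. *ACM Trans. Algorithms*, 2013.
19. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
20. Ł. Janeczko, J. Lang, G. Lisowski, S. Szufa. Discovering consistent subelections. arXiv:2407.18767, 2024.
21. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Computer and System Sciences*, 2013.
22. R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
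23. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.
24. D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Computing*, 1996.

## A Missing Proof of Lemma 2

We express satisfiability as the existence of a zero sum, and let a route guess hash values of the partial sums. If a route uses few labels, then only few vectors match many of these labels. This will force the guesses to come from a real solution.

**Parameters.** Fix an integer $s$ with $(s+4)/(s+2)^2\le\varepsilon$ and $s^2/(s+2)^2\ge1-\varepsilon$. Let $z$ be the least power of two with $z\ge\max\{s,9N^2\}$, and put
$$h=z^s,\qquad q=z^{s+3},\qquad K=h^s=z^{s^2},\qquad r=s^2+1,\qquad n=z^{(s+2)^2}.$$
Then $Nq\le n^\varepsilon$ and $K\ge n^{1-\varepsilon}$.

**Zero Sums.** Introduce a coordinate for each variable and each unordered pair of clauses containing it. There are at most $z$ coordinates. A satisfying assignment to the variables of clause $i$ defines a binary vector: each coordinate involving clause $i$ holds the value of its variable, and all other coordinates are zero. Let $X_i$ be the set of these vectors, so $|X_i|\le8$. Then $\varphi$ is satisfiable if and only if there are $x_i\in X_i$ with $x_1+\dots+x_N=0$ modulo 2. We regard the vectors as polynomials of degree less than $z$ over $\mathbb F_q$.

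**Hash Functions.** Find an irreducible polynomial $P$ of degree $z$ over $\mathbb F_q$. In characteristic two, this takes deterministic polynomial time [23]. For $f$ of degree less than $z$ and $y\in\mathbb F_q$, define the Parvaresh–Vardy symbol [9]
$$H_y(f)=\bigl((f^{h^j}\bmod P)(y)\bigr)_{j=0}^{s-1}\in\mathbb F_q^s.$$
Since $h$ is a power of two, $H_y$ is additive. By [15, Theorem 3.3], every set $A$ of at most $h^s$ such polynomials satisfies
$$\bigl|\{(y,H_y(f)):f\in A,\ y\in\mathbb F_q\}\bigr|\ \ge\ \bigl(q-(z-1)(h-1)s\bigr)|A|.\tag{2}$$
With our parameters, the right-hand side is at least $(q-q/z+1)|A|$.

**Description of the Graph.** The labels are the triples in $[N]\times\mathbb F_q\times\mathbb F_q^s$. There are at most $zq^{s+1}=n$ of them, and we pad the universe to size $n$.

For each $\mathbf y=(y_1,\dots,y_r)\in\mathbb F_q^r$, define a graph $G_{\mathbf y}$ with levels $0,\dots,N$. Levels $0$ and $N$ contain only the zero element of $(\mathbb F_q^s)^r$, and the other levels contain all its elements. There is an arc from $\sigma$ on level $i-1$ to $\sigma'$ on level $i$ if some $x\in X_i$ satisfies
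$$\sigma'_j=\sigma_j+H_{y_j}(x)\quad\text{for all } j\in[r].$$
This arc carries the labels $(i,y_j,\sigma'_j)$ for $j\in[r]$. We join all graphs $G_{\mathbf y}$ in series, identifying the last vertex of each with the first vertex of the next. As $s$ and $r$ are constants, the construction takes polynomial time.

**Correctness of the Construction.** Suppose that $x_1+\dots+x_N=0$, and let $f_i=x_1+\dots+x_i$. In every $G_{\mathbf y}$, follow the hash values of these partial sums. The resulting route carries only labels of the form $(i,y,H_y(f_i))$, and there are at most $Nq\le n^\varepsilon$ of them.

Conversely, suppose that the label set $T$ of some route has $|T|<K$. We show that $\varphi$ is satisfiable. Put $A_0=\{0\}$. For $i\in[N]$, let $A_i$ consist of all $f$ of degree less than $z$ such that $(i,y,H_y(f))\in T$ for at least $q/z$ values of $y$.

First, $|A_i|<K$. Otherwise, take $A\subseteq A_i$ of size $K$. The left-hand side of (2) is then at most $|T|+K(q-q/z)<K(q-q/z+1)$, a contradiction.

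Second, $A_N\subseteq\{0\}$. Every label $(N,y,u)\in T$ has $u=0$, and the first coordinate of $H_y(f)$ is $f(y)$. So each $f\in A_N$ has at least $q/z\ge z$ roots.

Call $(i,f)$ an *exit* if $f\in(A_{i-1}+X_i)\setminus A_i$. There are at most $8NK<z^r$ exits. For a fixed exit and a uniformly random $\mathbf y$, the probability that all $r$ labels $(i,y_j,H_{y_j}(f))$ lie in $T$ is less than $z^{-r}$. Hence there is a tuple $\mathbf y$ for which this happens for no exit.

Consider the part of the route in this $G_{\mathbf y}$. Choose $x_i\in X_i$ witnessing its arcs, and let $f_i=x_1+\dots+x_i$, with $f_0=0$. By additivity, its vertex on level $i$ is $(H_{y_j}(f_i))_{j\in[r]}$. So all labels $(i,y_j,H_{y_j}(f_i))$ lie in $T$, and $(i,f_i)$ is not an exit. By induction, $f_i\in A_i$ for every $i$. In particular $f_N=0$, so $\varphi$ is satisfiable. ∎

## B Missing Proof of Lemma 4

We use three known results.

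- **Low-error PCPs [22, 7].** There are constants $r\in\mathbb N$ and $a\in(0,1)$ and a polynomial-time reduction from 3-SAT to systems of $N\ge|\varphi|$ constraints, each on $r$ variables, over an alphabet of size $q$ with $2^{(\log N)^a}\le q\le N$. If $\varphi$ is satisfiable, so is the system. Otherwise, every assignment satisfies at most a fraction $q^{-a}$ of the constraints. There is one constraint per random string of the verifier, so $N$ is a power of two.

- **Dispersers [15, Theorem 1.5].** For $L\ge2b$, there is a polynomial-time computable map $\mathrm{Ext}\colon\{0,1\}^L\times[D]\to\{0,1\}^b$ with $D=L^{O(1)}$ and the following property. For every $Z\subseteq\{0,1\}^b$ of density at most $1/2$, fewer than $2^{2b}$ strings $u$ satisfy $\mathrm{Ext}(u,y)\in Z$ for all $y$. (Take an extractor for min-entropy $2b$ with error $1/4$.)

- **Expander walks [19, Theorem 3.6].** Consider a regular multigraph whose nontrivial normalized eigenvalues are at most $\gamma$ in absolute value. A uniformly random walk with $\ell$ steps stays inside a given set of density $\mu$ with probability at most $(\mu+\gamma)^\ell$.

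Apply the PCP reduction, and put $g=q^{a/(2r+1)}$ and $k=rN$. Note that $g$ grows faster than every power of $\log N$. A *label* is a pair consisting of one of the $k$ variable occurrences and a value.

**Voters.** Identify the labels with distinct elements of a field $F$ of characteristic two, where $kq\le|F|<2kq$. Identify $F^2$ with $\{0,1\}^b$. Fix $U\subseteq F$ of density $\rho\in[2/(gk),3/(gk)]$. For a label $\lambda$, let
$$Y_\lambda=\{(\omega_1,\omega_2)\in F^2:\ \omega_1\lambda+\omega_2\in U\}.$$
These sets are pairwise independent events of probability $\rho$. By Chebyshev's inequality, any $gk$ or more of them cover at least half of $F^2$.

Let $L=\lceil12/\beta\rceil b$ and $V=\{0,1\}^L\times F^2$. Then $n=|V|$ is polynomial in $N$, and $kq\le2^{3b}\le n^{\beta/4}$. Define
$$V_\lambda=\{(u,\omega)\in V:\ \mathrm{Ext}(u,y)+\omega\in Y_\lambda\text{ for some }y\in[D]\}.$$
These sets have two properties.

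(i) Any $k$ of them cover at most $kD\rho n\le3Dn/g\le\delta n$ voters. Here we use that $D$ is polylogarithmic in $N$.

(ii) Any $gk$ or more of them cover all but at most $n^{\beta/4}$ voters. Indeed, the complement of the union of the corresponding sets $Y_\lambda$ has density at most $1/2$, and so does each of its shifts. For each of the $2^b$ values of $\omega$, the disperser therefore leaves fewer than $2^{2b}$ uncovered voters.

**Menus.** Identify the constraints with $\mathbb F_2^{\log N}$, and take the Cayley multigraph generated by a multiset of bias at most $1/g$. Its degree is at most $(2g\log N)^2\le g^3$, and its nontrivial normalized eigenvalues are at most $1/g$ in absolute value.

Create one menu for each walk with $\ell=\lceil\log n/\log g\rceil$ steps. An option selects a satisfying local assignment for each constraint on the walk. Whenever one of these assignments gives value $\sigma$ to a variable, the option carries the labels pairing $\sigma$ with *all* occurrences of that variable in the system. The blockers of the option are the union of $V_\lambda$ over its labels. To keep the menus nonempty, add to each a dummy option blocked by everyone.

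We have $N\le n$, $g^{\ell+1}\le n^3$, and $q=g^{(2r+1)/a}$. Thus the number of options is at most
$$Ng^{3\ell}\bigl(q^{r(\ell+1)}+1\bigr)\le n^{c_0},$$
where $c_0$ depends only on $r$ and $a$.

**Correctness of the Construction.** A satisfying assignment determines an option in every menu. Together these options carry at most $k$ labels, so part 1 follows from (i).

Now let $\varphi$ be unsatisfiable and $|S|\ge n^\beta$. Call a label $\lambda$ *light* if $|S\cap V_\lambda|<n^{\beta/2}$. Fewer than $gk$ labels are light, since otherwise (ii) would give
$$|S|\le n^{\beta/4}+kq\,n^{\beta/2}\le n^{\beta/4}+n^{3\beta/4}<n^\beta.$$

We continue with the usual decoding of lists (see, e.g., [8]). The *list* of a variable consists of the values that form a light label with each of its occurrences. Call a constraint *open* if it can be satisfied using values from these lists.

Summed over all occurrences, the list sizes are less than $gk$. So at most $k/g=rN/g$ constraints contain a variable with more than $g^2$ listed values. Give each variable a uniformly random value from its list, or an arbitrary value if the list is empty. Each of the remaining open constraints is satisfied with probability at least $g^{-2r}$. By soundness, there are at most $g^{2r}q^{-a}N=N/g$ of them.

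The open constraints therefore have density at most $(r+1)/g$. The fraction of walks that visit only open constraints is at most
$$\Bigl(\frac{r+2}{g}\Bigr)^\ell\le g^{-\ell/2}\le n^{-1/2}.$$
In the menu of any other walk, every non-dummy option carries a label that is not light, and so has at least $n^{\beta/2}$ blockers in $S$. The dummy option is blocked by all of $S$. Hence this menu is closed, which proves part 2. ∎
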